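\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large\bf Worst-Case Behavior of an Augmented Lagrangian Method for Mathematical Programs with Affine Second-Order Cone Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
This paper studies how far the guarantees of the augmented Lagrangian method (ALM) of Liang et al.\ for mathematical programs with second-order cone complementarity constraints (SOCMPCCs) can be improved. Given $J$ cones of dimensions $m_i\ge3$, let $D=\prod_i2(m_i-1)$. We construct an SOCMPCC with affine constraint functions and a strongly convex quadratic objective whose unique solution is strictly complementary and satisfies SOCMPCC-weak-Robinson's constraint qualification. Every run of the ALM that converges to this solution has an error of exact order $\rho_k^{-1/(4D-1)}$, where $\rho_k$ is the penalty parameter. With three-dimensional cones and fixed algorithmic parameters, such a run needs $\Omega(4^J)$ outer iterations to settle within a fixed distance of the solution. No slower order is possible for an affine SOCMPCC whose limit is feasible and is an isolated complex solution of the equality and complementarity equations. We also settle the question of feasibility for a linear complementarity constraint controlled by variables in a polyhedron. Feasible limits are guaranteed on all feasible problems with a given matrix if and only if that matrix is monotone.

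\medskip\noindent{\bf Keywords.}
Second-order cone complementarity constraints, augmented Lagrangian method, lower bound, convergence rate, feasibility.

\section{Introduction}

Mathematical programs with second-order cone complementarity constraints (SOCMPCCs) appear when the optimality conditions of a second-order cone program are used as constraints, as in robust bilevel programming. They contain the classical mathematical programs with complementarity constraints (MPCCs), but they behave differently once a cone has dimension three or more. Ye and Zhou \cite{YZ} showed that Robinson's constraint qualification always fails, and that the classical KKT condition, called K-stationarity, can fail at a strongly stationary point. They also gave sufficient conditions for Lipschitz error bounds \cite{YZ2}.

The augmented Lagrangian method (ALM) is a common tool for such degenerate problems. For MPCCs under a tailored linear independence condition, Izmailov et al.\ \cite{ISU} proved that feasible limits are C-stationary, and Andreani et al.\ \cite{ASS} obtained M-stationarity from second-order information. Santos et al.\ \cite{SCKG} and Hou et al.\ \cite{HPD} treated semidefinite complementarity constraints. The latter pointed out that the scalar complementarity residual can be quadratic in the distance to the complementarity set. For nonlinear programs, Birgin and Mart\'inez \cite{BM} bounded the number of outer iterations by logarithmic functions of the tolerances. Those tolerances refer to residuals and not to the distance to a solution.

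Recently, Liang et al.\ \cite{L} proposed a safeguarded ALM for SOCMPCCs. They proved that its limit points are feasible and K-stationary when the penalty parameters are bounded, and are otherwise stationary for an infeasibility measure. They treated feasible limits with unbounded penalty parameters under SOCMPCC-weak-Robinson's constraint qualification (CQ). Their experiments use affine constraints and report high accuracy, along with some infeasible outputs. We ask when the limits must be feasible, and how fast the method can be guaranteed to converge under this CQ.

The first question is related to the theory of merit functions. The infeasibility measure of \cite{L} is of the type introduced by Luo and Tseng \cite{LT} and extended to second-order cones by Chen \cite{Chen}, whose stationary points are known to behave well under monotonicity. Other merit functions tolerate much larger classes. For the nonnegative orthant, Cottle et al.\ \cite{CPV} showed that row sufficiency is the exact condition for the quadratic programming reformulation. Facchinei and Soares \cite{FS} showed that the $P_0$ property suffices for the Fischer--Burmeister function.

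The second question is related to H\"older error bounds. Chains of equations $t_{i+1}=t_i^d$ are the classical source of exponentially bad exponents; see Koll\'ar \cite{Kol} and Basu and Mohammad-Nezhad \cite{BMN}. Sturm \cite{Sturm} and Luo and Sturm \cite{LS} studied this effect for convex conic systems without a Slater point, and Drusvyatskiy et al.\ \cite{DLW} derived the resulting rates for alternating projections. We borrow the chaining idea. In our construction the cone constraints are nondegenerate, the solution is strictly complementary, and one cone of dimension $m$ produces the power $2(m-1)$. A bad error bound alone would not show that every run is slow, because the ALM may accept any approximately stationary point of a nonconvex subproblem. Most of the work goes into controlling all such points, with constants independent of the number of cones.

Write $D=\prod_{i:\,m_i\ge3}2(m_i-1)$, where $m_1,\dots,m_J$ are the cone dimensions. Our contributions are the following.
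\begin{itemize}
\item Consider the constraints $g(x)\le0$, $\K\ni y\perp Nx+My+q\in\K$, with $g$ affine. Feasible limits are guaranteed on all feasible problems with a given $M$ exactly when $M$ is monotone (Theorem \ref{t:feas}). The new part is the necessity. Just outside the monotone class, even local minimization of the subproblems can fail on uniquely solvable constraints (Theorem \ref{t:trap} and Example \ref{e:tri}).
\item For any dimensions $m_i\ge3$ we construct an affine SOCMPCC, satisfying the CQ of \cite{L}, on which every run converging to the solution has an error of exact order $\rho_k^{-1/(4D-1)}$. For $m_i=3$ and fixed algorithmic parameters, a fixed accuracy costs exponentially many outer iterations in $J$ (Theorems \ref{t:low} and \ref{t:run}).
\item For every affine SOCMPCC, the error near an algebraically isolated feasible point (Definition \ref{d:iso}) is $O(\rho_k^{-1/(4D-1)})$ (Theorem \ref{t:up}). Our instances belong to this class, so its worst-case exponent is determined exactly.
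\end{itemize}

Section 2 fixes the notation and collects three known tools. Section 3 recalls the algorithm and proves the results. Section 4 gives explicit examples, and Section 5 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first unit vector, and $\nabla F$ for the transposed Jacobian of $F$. The projection onto a closed convex set $X$ is $\Pi_X$, and $X^\circ$ is the polar of a cone $X$. Let $\K=\K_1\times\cdots\times\K_J$, where
\[
\K_i=\{x=(x_1,\bar x)\in\R\times\R^{m_i-1}\mid x_1\ge\|\bar x\|\}.
\]
Then $\K^\circ=-\K$. The reflection of $x$ is $\hat x=(x_1,-\bar x)$, and the Jordan product is $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$. We use these formulas for complex vectors too, without conjugation. Put
\[
\Omega_i=\{(x,y)\in\K_i\times\K_i\mid x^Ty=0\}.
\]
If $(x,y)\in\Omega_i$, then $x\circ y=0$. Moreover, $x=0$, or $y=0$, or $x$ is a boundary point of $\K_i$ and $y$ is a positive multiple of $\hat x$; see \cite{AG}. We set
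\[
d_i=\begin{cases}2(m_i-1),&m_i\ge3,\\ 1,&m_i\le2,\end{cases}
\qquad D=d_1\cdots d_J .
\]

The SOCMPCC is the problem
\begin{equation}\label{P}
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad (G_i(z),H_i(z))\in\Omega_i,\ \ i=1,\dots,J,
\end{equation}
with continuously differentiable data on $\R^n$. We call it \emph{affine} if $g,h,G,H$ are affine. Its constraints can be written as $\Psi(z)\in\C$, where
\[
\Psi=(g,\ h,\ G^TH,\ G,\ H),\qquad \C=\R_-^{n_g}\times\{0\}\times\R_-\times\K\times\K .
\]
A feasible point $z$ is \emph{K-stationary} if $\nabla f(z)+\nabla\Psi(z)\nu=0$ for some $\nu$ in the normal cone to $\C$ at $\Psi(z)$. The infeasibility measure of \cite{L} is
\[
P(z)=\tfrac12\dist^2(\Psi(z),\C).
\]

We need SOCMPCC-weak-Robinson's CQ \cite[Definition 2.2]{L} only when $g,h$ are absent and all $G_i(z),H_i(z)$ are nonzero boundary points. It then says that the $2J$ vectors
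\begin{equation}\label{CQ}
\nabla G_i(z)\hat G_i(z),\quad\nabla H_i(z)\hat H_i(z),\qquad i=1,\dots,J,
\end{equation}
are positively linearly independent. \emph{Strict complementarity} means that $G(z)+H(z)\in{\rm int}\,\K$.

\begin{defi}\label{d:iso}
A feasible point of an affine SOCMPCC is \emph{algebraically isolated} if it is an isolated point of
$\{z\in\CC^n\mid h(z)=0,\ G_i(z)\circ H_i(z)=0,\ i=1,\dots,J\}$.
\end{defi}

The next three lemmas are known and are used only for the upper bound. The second is a local \L ojasiewicz inequality (compare \cite{JKS}). The third is the inequality of Bochnak and \L ojasiewicz \cite{BL} in semialgebraic form. We include short proofs.

\begin{lema}\label{l:sqrt}
For $x,y\in\K_i$ there is $(x',y')\in\Omega_i$ with $\|x-x'\|^2=\|y-y'\|^2\le x^Ty$.
\end{lema}
\begin{proof}
Let $x'=\Pi_{\K_i}(x-y)$ and $y'=\Pi_{\K_i}(y-x)$. By Moreau's decomposition, $(x',y')\in\Omega_i$ and $e:=x-x'=y-y'$. Since $e^Tx'=y^Tx'\ge0$ and $e^Ty'=x^Ty'\ge0$, we get $x^Ty=e^T(x'+y')+\|e\|^2\ge\|e\|^2$.
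\end{proof}

\begin{lema}\label{l:deg}
Let $X$ be an irreducible complex affine variety of positive dimension and degree $\Delta$. Let $A$ be an affine map, and let $x^*$ be an isolated point of $X\cap A^{-1}(0)$. Then there is $C$ such that $\|x-x^*\|^\Delta\le C\|A(x)\|$ for all $x\in X$ near $x^*$.
\end{lema}
\begin{proof}
Let $A'$ consist of $\dim X$ generic linear combinations of the components of $A$. Then $x^*$ is an isolated zero of $A'$ on $X$. Hence $A'$ makes a neighborhood of $x^*$ in $X$ a branched cover of a neighborhood of $0$, with $x^*$ the only point over $0$; see \cite{Chi}. By B\'ezout's theorem, the number of sheets is at most $\Delta$. Fix a coordinate of $x-x^*$. The elementary symmetric functions of its values on a fiber are holomorphic on the base and vanish at $0$. So this coordinate is a root of a monic polynomial of degree at most $\Delta$ whose other coefficients are $O(\|A(x)\|)$. It is therefore $O(\|A(x)\|^{1/\Delta})$.
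\end{proof}

\begin{lema}\label{l:BL}
Let $F\ge0$ be a semialgebraic $C^1$ function with $F(z^*)=0$. Then $\|\nabla F(z)\|\,\|z-z^*\|\ge F(z)/2$ near $z^*$.
\end{lema}
\begin{proof}
Otherwise the curve selection lemma \cite{BCR} gives a semialgebraic arc $z(s)\to z^*$, as $s\downarrow0$, on which the inequality fails. We have Puiseux expansions $z(s)-z^*=s^\alpha(v+o(1))$ and $F(z(s))=s^\beta(c+o(1))$ with $v\ne0$ and $c>0$. Here $\beta\ge\alpha>0$, since $F$ is locally Lipschitz. Differentiating the expansions gives
\[
(\beta+o(1))F=s\,\tfrac{d}{ds}F(z(s))\le(\alpha+o(1))\|\nabla F\|\,\|z-z^*\|\le(\alpha/2+o(1))F,
\]
a contradiction.
\end{proof}

\section{Worst-case analysis of the ALM for SOCMPCC}

Up to a term independent of $z$, the augmented Lagrangian of \cite{L} is
\[
L_\rho(z,\nu)=f(z)+\tfrac\rho2\dist^2\big(\Psi(z)+\nu/\rho,\ \C\big),
\]
and its gradient is
\[
\nabla_zL_\rho(z,\nu)=\nabla f(z)+\nabla\Psi(z)\,\Pi_{\C^\circ}(\nu+\rho\Psi(z)).
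\]
Projections are nonexpansive. Hence, uniformly for $(z,\nu)$ in a bounded set and $\rho$ bounded away from zero,
\begin{equation}\label{close}
\rho^{-1}L_\rho(z,\nu)=P(z)+O(1/\rho),\qquad
\rho^{-1}\nabla_zL_\rho(z,\nu)=\nabla P(z)+O(1/\rho).
\end{equation}

\subsection{The algorithm and its feasibility}

The following is Algorithm 1 of \cite{L} in our notation. We omit its stopping test, since we study infinite sequences.

\medskip\noindent{\bf Algorithm 1.}
Choose $\tau>1$, $\sigma\in(0,1)$, $\rho_0>0$ and tolerances $\epsilon_k\downarrow0$. Choose a safeguard set $\mathcal B$, which is the product of a box and two copies of a compact convex subset of $\K^\circ$, and a point $\bar\nu^0\in\mathcal B$. For $k=0,1,\dots$, write $\bar\nu^k=(\bar\lambda^k,\bar\mu^k,\bar\eta^k,\bar\Lambda^k,\bar\Gamma^k)$ and do the following.
\begin{description}
\item[Step 1.] Find $z^k$ with $\|\nabla_zL_{\rho_k}(z^k,\bar\nu^k)\|\le\epsilon_k$.
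\item[Step 2.] Set $\nu^k=(\lambda^k,\mu^k,\eta^k,\Lambda^k,\Gamma^k)=\Pi_{\C^\circ}(\bar\nu^k+\rho_k\Psi(z^k))$ and $\bar\nu^{k+1}=\Pi_{\mathcal B}(\nu^k)$.
\item[Step 3.] Compute the three numbers $\|\Lambda^k-\bar\Lambda^k\|/\rho_k$, $\|\Gamma^k-\bar\Gamma^k\|/\rho_k$ and
\[
\big\|\big(\min\{\lambda^k,-g(z^k)\},\ \min\{\eta^k,-G(z^k)^TH(z^k)\},\ h(z^k)\big)\big\|_\infty .
\]
If $k=0$, or if each is at most $\sigma$ times its previous value, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\tau\rho_k$.
\end{description}

A \emph{run} is any sequence produced in this way. Throughout, $b\ge1$ is a bound on the norms of the elements of $\mathcal B$. We use the following results of Liang et al.

\begin{lema}[{\cite[Theorems 3.1--3.3]{L}}]\label{l:source}
If $\{\rho_k\}$ is bounded, every limit point of a run is feasible and K-stationary. Otherwise every limit point is a stationary point of $P$.
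\end{lema}

Consider the affine SOCMPCC
\begin{equation}\label{LCP}
\min\ f(x,y)\quad\text{s.t.}\quad g(x)\le0,\qquad \K\ni y\perp w:=Nx+My+q\in\K,
\end{equation}
in which $G=y$ and $H=w$. The matrix $M$ is \emph{monotone} if $y^TMy\ge0$ for all $y$. Theorem \ref{t:feas} identifies the matrices for which stationarity in Lemma \ref{l:source} can be improved to feasibility.

\begin{thm}\label{t:feas}
Fix $\K$ and $M$.
\begin{itemize}
\item[\rm(i)] If $M$ is monotone and \eqref{LCP} is feasible, then every limit point of every run is feasible.
\item[\rm(ii)] If $M$ is not monotone, there are $g,N,q$ for which \eqref{LCP} is feasible and the following holds. For every $f$, every $\mathcal B$ and every sufficiently large $\rho_0$, there is a bounded run of exact stationary points of the subproblems all of whose limit points are infeasible.
\end{itemize}
\end{thm}
\begin{proof}
(i) By Lemma \ref{l:source}, it suffices to consider a stationary point of $P$. Put
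\[
\eta=(y^Tw)_+,\qquad\alpha=\Pi_{\K^\circ}(y)+\eta w,\qquad\beta=\Pi_{\K^\circ}(w)+\eta y .
\]
Stationarity in $y$ reads $\alpha+M^T\beta=0$. Therefore
\[
0\ge-\beta^TM\beta=\alpha^T\beta
=\eta^3+\eta\big(\|\Pi_{\K^\circ}(y)\|^2+\|\Pi_{\K^\circ}(w)\|^2\big)+\Pi_{\K^\circ}(y)^T\Pi_{\K^\circ}(w)\ge\eta^3 .
\]
So $\eta=0$, and the point is stationary for the convex function $\|g_+\|^2+\|\Pi_{\K^\circ}(y)\|^2+\|\Pi_{\K^\circ}(w)\|^2$. The minimum of this function is zero, so $P=0$ at the point.

(ii) Fix a unit vector $e\in{\rm int}\,\K$. The set $\{v\mid v^TMv<0\}$ is a nonempty open symmetric cone. We can thus choose $q_0$ with $q_0^TMq_0=-1$ and $e^Tq_0>0$. Let $N=I$ and $q=s^3q_0$ with $s>0$. Let the components of $g(x)$ be $-e^Tx$ and $\pm v^Tx$, where $v$ runs through an orthonormal basis of $e^\perp$. The point $(x,y)=(te,0)$ is feasible for large $t$. Also, $\|g(x)_+\|=\|x\|$ whenever $e^Tx<0$.

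Use the affine coordinates $(y',w')=(y,w)/s$, so that $x=s(w'-My')-s^3q_0$. On a bounded set of $(y',w')$ and for large $s$, we have $e^Tx<0$ and
\[
s^{-4}P=\tfrac12s^2\|q_0\|^2+F(y',w')+s^{-2}F_1(y',w'),
\]
where
\begin{align*}
F&=-q_0^T(w'-My')+\tfrac12(y'^Tw')_+^2,\\
F_1&=\tfrac12\big(\|w'-My'\|^2+\|\Pi_{\K^\circ}(y')\|^2+\|\Pi_{\K^\circ}(w')\|^2\big).
\end{align*}
At $(y',w')=(q_0,-M^Tq_0)$ we have $y'^Tw'=1$ and $\nabla F=0$. The Hessian of $F$ there is $E+\xi\xi^T$, where $E=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and $\xi=(w',y')$. It is nonsingular because $1+\xi^TE^{-1}\xi=3$.

Take a closed ball $\mathcal U$ about this point on which $y'^Tw'\ge\frac12$ and $\nabla F$ has no other zero. The Brouwer degree of $\nabla F$ on $\mathcal U$ is $\pm1$. For a large fixed $s$, the same holds for the gradient of $s^{-4}P$. By \eqref{close}, it also holds for the gradient of $s^{-4}\rho^{-1}L_\rho(\cdot,\nu)$, for all large $\rho$ and all $\nu\in\mathcal B$. So Step 1 can always return an exact stationary point in $\mathcal U$, and $\mathcal U$ contains no feasible point.
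\end{proof}

\begin{remark}
Part (i) also holds if $w$ is a variable and $h=w-Nx-My-q$ is an equality constraint. Stationarity in $w$ and $y$ then gives $h+\beta=0$ and $\alpha-M^Th=0$, so again $\alpha+M^T\beta=0$. This covers the random problems of \cite[Example 4.5]{L}. The infeasible outputs reported for them are therefore not limit points of runs.
\end{remark}

The iterates in part (ii) need not be local minimizers. Theorem \ref{t:trap} shows that local minimization does not restore the guarantee.

\begin{thm}\label{t:trap}
Consider \eqref{LCP} without $x$ and $g$. Suppose that $\Sigma=\frac12(M+M^T)$ has one negative eigenvalue, that its other eigenvalues are positive, and that $q_0^T\Sigma^{-1}q_0<0$. Suppose also that there is exactly one feasible point for $q=q_0$, and exactly one for $q=0$. Let $q=sq_0$ with $s$ sufficiently large. Then, for every $f$, every $\mathcal B$ and every sufficiently large $\rho_0$, there is a bounded run of local minimizers of the subproblems all of whose limit points are infeasible.
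\end{thm}
\begin{proof}
First, $P$ is coercive. Indeed, if $\|y^j\|\to\infty$ and $P(y^j)$ is bounded, then a limit point of $y^j/\|y^j\|$ is a nonzero feasible point for $q=0$.

Put $y_c=-\frac12\Sigma^{-1}q_0$ and $\kappa=-\frac14q_0^T\Sigma^{-1}q_0>0$. Then
\[
y^Tw=(y-sy_c)^T\Sigma(y-sy_c)+s^2\kappa .
\]
Let $v$ be an eigenvector for the negative eigenvalue. On the hyperplane $v^T(y-sy_c)=0$ we have $P\ge s^4\kappa^2/2$. The unique feasible point has the form $sy^*$ with $y^*$ independent of $s$. It is off this hyperplane, so we may assume $v^T(y^*-y_c)<0$.

The mirror point $s(2y_c-y^*)$ lies on the other side and also has $y^Tw=0$. The value of $P$ there is thus a constant times $s^2$, which is less than $s^4\kappa^2/4$ for large $s$. The set
\[
\mathcal U=\{y\mid v^T(y-sy_c)\ge0,\ P(y)\le s^4\kappa^2/4\}
\]
is compact, contains no feasible point, and misses the hyperplane. So $P=s^4\kappa^2/4$ on its boundary, while $P$ is smaller at the mirror point. By \eqref{close}, for large $\rho$ and all $\nu\in\mathcal B$, the minimum of $L_\rho(\cdot,\nu)$ over $\mathcal U$ is attained in the interior. Let Step 1 return such a point.
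\end{proof}

\subsection{Construction of the hard instances}

We first build one block, of dimension $m\ge3$, whose complementarity condition forces an output $s$ to be about the $d$th power of an input, where $d=2(m-1)$.

The polynomial $1+t^2+\cdots+t^{2(m-3)}-t^{2(m-2)}$ equals $1$ at $0$ and tends to $-\infty$ as $t\to\pm\infty$. It has two real roots, and hence a real factor of every degree up to $2m-4$. Write it as $u(t)\tilde v(t)$ with $\deg u=m-1$, $\deg\tilde v=m-3$ and $u(0)=\tilde v(0)=1$. Put
\[
v(t)=t^2\tilde v(t)=\sum_{j=2}^{m-1}v_jt^j,\qquad \bar v=(v_2,\dots,v_{m-1}),\qquad w(t)=(t,t^2,\dots,t^{m-2}).
\]
Then $v_2=1$, $v_{m-1}\ne0$, and
\begin{equation}\label{uvw}
u(t)v(t)-\|w(t)\|^2=-t^{d}.
\end{equation}
For a polynomial $\varphi$ of degree at most $m$ and $\zeta\in\R^m$, let $\varphi[\zeta]$ be the affine function obtained by replacing $t^j$ with $\zeta_j$ for $j\ge1$. For $(\zeta,s)\in\R^m\times\R$, define
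\begin{align*}
(U,V,W)&=\big(u[\zeta],\ v[\zeta]+s,\ w[\zeta]\big),\\
(U',V',W')&=(U,V,W)+\big((tu)[\zeta],\ (tv)[\zeta],\ (tw)[\zeta]\big).
\end{align*}
The block consists of the affine maps
\begin{equation}\label{block}
G^{(m)}(\zeta,s)=\Big(\frac{U+V}2,\frac{U-V}2,W\Big),\qquad
H^{(m)}(\zeta,s)=\Big(\frac{U'+V'}2,\frac{V'-U'}2,-W'\Big).
\end{equation}
Near the origin, where $U$ and $U'$ are close to $1$, put
\[
p=\frac{UV-W^TW}{U^2},\quad p'=\frac{U'V'-W'^TW'}{U'^2},\quad
\theta=\frac WU-\frac{W'}{U'},\quad\omega=\frac{UU'}2,
\]
and $\Theta=(p,p',\theta)\in\R^m$. Locally the two cone constraints read $p\ge0$ and $p'\ge0$. Expanding gives
\begin{equation}\label{gap}
(G^{(m)})^TH^{(m)}=\tfrac12(UV'+U'V)-W^TW'=\omega\,(p+p'+\|\theta\|^2).
\end{equation}

\begin{lema}\label{l:block}
The map $(\zeta,s)\mapsto(\zeta_1,\Theta)$ fixes the origin and has a local analytic inverse $(t,\Theta)\mapsto(Z(t,\Theta),S(t,\Theta))$ there. Moreover,
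\[
\partial_tZ(0,0)=e_1,\qquad\nabla_\Theta S(0,0)=(1,0,\bar v),\qquad S(t,0)=t^d(1+O(t)).
\]
\end{lema}
\begin{proof}
At the origin,
\[
{\rm d}\theta=-({\rm d}\zeta_2,\dots,{\rm d}\zeta_{m-1}),\qquad
{\rm d}p={\rm d}s+\sum_{j=2}^{m-1}v_j\,{\rm d}\zeta_j,\qquad
{\rm d}p'-{\rm d}p=\sum_{j=2}^{m-1}v_j\,{\rm d}\zeta_{j+1}.
\]
These forms do not involve ${\rm d}\zeta_1$. Since $v_{m-1}\neq0$, they determine ${\rm d}\zeta_2,\dots,{\rm d}\zeta_m$ and ${\rm d}s={\rm d}p+\bar v^T{\rm d}\theta$. This proves all claims but the last.

Now take $\zeta=(t,t^2,\dots,t^m)$ and $s=0$. Then $(U',V',W')=(1+t)(U,V,W)$. So $\theta=0$, and $p=p'=-t^d/u(t)^2$ by \eqref{uvw}. Hence $0=S(t,(p,p,0))=S(t,0)+(1+O(t))p$, which gives the last claim.
\end{proof}

In particular, there is a constant $C$ such that, near the origin,
\begin{equation}\label{Sest}
|S(t,0)|\ge\tfrac12|t|^d,\qquad|S(t,\Theta)|\le2|t|^d+C\|\Theta\|,\qquad|\partial_tS(t,\Theta)|\le C(|t|^{d-1}+\|\Theta\|).
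\end{equation}

We now chain the blocks. Let $m_1,\dots,m_J\ge3$ and $\bar m=\max_im_i$. Choose $\delta_0\in(0,1)$, depending only on $\bar m$, so that the inverse maps and \eqref{Sest} are valid for all blocks when $\|(\zeta,s)\|_\infty\le\delta_0$. Put $a=\delta_0/2$. Write $z=(\zeta^1,\dots,\zeta^J)$ with $\zeta^i\in\R^{m_i}$. Let $t_i$ be the first coordinate of $\zeta^i$, and set $t_{J+1}=0$. The hard instance is
\begin{equation}\label{hard}
\begin{aligned}
\min\quad&f(z)=\tfrac12\|z-ae_1\|^2\\
\text{s.t.}\quad&\K_i\ni G^{(m_i)}(\zeta^i,t_{i+1})\perp H^{(m_i)}(\zeta^i,t_{i+1})\in\K_i,\qquad i=1,\dots,J.
\end{aligned}
\end{equation}
A subscript $i$ marks the objects of block $i$. For $\|z\|_\infty\le\delta_0$ we have
\begin{equation}\label{chain}
\zeta^i=Z_i(t_i,\Theta_i),\qquad t_{i+1}=S_i(t_i,\Theta_i),\qquad i=1,\dots,J.
\end{equation}

\begin{lema}\label{l:inst}
Problem \eqref{hard} has the following properties.
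\begin{itemize}
\item[\rm(i)] The origin is the unique global minimizer, and it is algebraically isolated.
\item[\rm(ii)] The origin is strictly complementary. The vectors \eqref{CQ} are linearly independent there, so SOCMPCC-weak-Robinson's CQ holds.
\item[\rm(iii)] The origin is not K-stationary.
\item[\rm(iv)] Every subproblem has a global minimizer. Every run that uses global minimizers in Step 1 converges to the origin.
\end{itemize}
\end{lema}
\begin{proof}
(i) We have $G_i(0)=\hat H_i(0)=(\frac12,\frac12,0,\dots,0)$, so the origin is feasible. A feasible $z$ with $\|z\|_\infty\le\delta_0$ has $\Theta_i=0$ for all $i$, by \eqref{gap}. Then \eqref{chain}, \eqref{Sest} and $t_{J+1}=0$ give $t_J=\dots=t_1=0$, and so $z=0$. Since $f(z)\le f(0)$ implies $\|z\|\le2a=\delta_0$, the origin is the unique global minimizer.

Let $z$ be a small complex vector with $G_i\circ H_i=0$ for all $i$. The first coordinates of $G_i$ and $H_i$ are nonzero. So $H_i$ is a nonzero multiple of $\hat G_i$, and $G_i^T\hat G_i=0$. Thus $\Theta_i=0$. The maps $Z_i,S_i$ extend holomorphically, and the same argument gives $z=0$.

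(ii) We have $G_i(0)+H_i(0)=e_1$. At the origin, the vectors \eqref{CQ} are $\frac12\nabla p_i$ and $\frac12\nabla p_i'$. Restrict $\nabla p_i$ and $\nabla p_i'-\nabla p_i$ to the second and third coordinates of all blocks. The result is block diagonal, and its $2\times2$ blocks are triangular with unit diagonal.

(iii) By \eqref{gap}, K-stationarity would put $\nabla f(0)=-ae_1$ in the span of the vectors \eqref{CQ}. All of them are orthogonal to $e_1$.

(iv) Minimizers exist because $L_\rho\ge f$. They satisfy
\[
f(z^k)\le L_{\rho_k}(z^k,\bar\nu^k)\le L_{\rho_k}(0,\bar\nu^k)\le f(0)+b^2/(2\rho_k),
\]
so they are bounded. Let $(z^k,\bar\nu^k)\to(\bar z,\bar\nu)$ along a subsequence, with $\bar\nu=(\bar\eta,\bar\Lambda,\bar\Gamma)$. If $\rho_k\to\infty$, the display and \eqref{close} give $P(\bar z)=0$ and $f(\bar z)\le f(0)$.

Otherwise $\rho_k=\rho$ for large $k$, and $\bar z$ is feasible by Lemma \ref{l:source}. Step 3 gives $\Lambda^k-\bar\Lambda^k\to0$ and $\Gamma^k-\bar\Gamma^k\to0$. With $c_0=(\bar\eta_+^2+\|\bar\Lambda\|^2+\|\bar\Gamma\|^2)/(2\rho)$, it follows that
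\[
f(\bar z)+c_0=L_\rho(\bar z,\bar\nu)\le L_\rho(0,\bar\nu)\le f(0)+c_0 .
\]
In both cases $\bar z=0$ by (i).
\end{proof}

\begin{remark}
Theorem 3.4 of \cite{L} asserts that feasible limits satisfying SOCMPCC-weak-Robinson's CQ are K-stationary when $\{\rho_k\}$ is unbounded. By Lemmas \ref{l:source} and \ref{l:inst}, this does not hold as stated, and we do not use it. The last case of its proof relies on an index with $G_i=0$ and $H_i$ a nonzero boundary point. Problem \eqref{hard} has no such index at the origin.
\end{remark}

\subsection{Convergence rate analysis}

Theorem \ref{t:low} is the main estimate. It shows that, for large $\rho$, no approximately stationary point of the subproblem is close to the solution.

\begin{thm}\label{t:low}
There are $\delta,c\in(0,1)$, depending only on $\bar m$ and not on $J$, such that the following holds for \eqref{hard}. If $b\ge1$, $\|\nu\|\le b$, $\rho\ge b^3/\delta$ and $\|\nabla_zL_\rho(z,\nu)\|\le\delta$, then
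\[
\|z\|\ge c\,\rho^{-1/(4D-1)}.
\]
If in addition $\|z\|_\infty\le\delta$, then $|f(z)-f(0)|\ge c\,\rho^{-1/(4D-1)}$.
\end{thm}
\begin{proof}
We will take $c\le\delta$. Since $\rho\ge1$, we may then assume $\|z\|_\infty\le\delta$. The constants $C\ge1$, and those in $O(\cdot)$, depend only on $\bar m$. They do not depend on $\delta$, which we decrease finitely many times. Note that $b^2/\rho\le\delta$ and $\omega_i=\frac12+O(\delta)\in[\frac13,\frac23]$.

\medskip\noindent\emph{Step 1: the gradient in terms of $\Theta$.}
Write $\nu=(\bar\eta,\bar\Lambda,\bar\Gamma)$ and $(\eta,\Lambda,\Gamma)=\Pi_{\C^\circ}(\nu+\rho\Psi(z))$. Then
\begin{equation}\label{grad}
\nabla_zL_\rho=z-ae_1+\sum_i\big(\nabla G_i\Lambda_i+\nabla H_i\Gamma_i+\eta\nabla(G_i^TH_i)\big).
\end{equation}
Let $\pi(x)=(x_1^2-\|\bar x\|^2)/(x_1+x_2)^2$, so that $p_i=\pi(G_i)$ and $p_i'=\pi(\hat H_i)$. Near $G_i(0)$ the cone is $\{\pi\ge0\}$, and $\nabla\pi(G_i(0))=(1,-1,0,\dots,0)$.

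The point $G_i^+=\Pi_{\K_i}(G_i+\bar\Lambda_i/\rho)$ is within $O(\delta)$ of $G_i(0)$, and $\Lambda_i$ is normal to $\K_i$ at $G_i^+$. So, for some $\xi_i\ge0$,
\[
\Lambda_i=-\xi_i\nabla\pi(G_i^+),\qquad\xi_i\,\pi(G_i^+)=0,\qquad G_i-G_i^+=(\Lambda_i-\bar\Lambda_i)/\rho .
\]
Thus $\Lambda_i=-\xi_i\nabla\pi(G_i)+O(\xi_i(\xi_i+b)/\rho)$. Any two gradients of $\pi$ near $G_i(0)$ have inner product at least $1$. The mean value theorem therefore gives
\begin{equation}\label{active}
\xi_i>0\quad\Longrightarrow\quad|p_i|\le C(\xi_i+b)/\rho\quad\text{and}\quad p_i\le(Cb-\xi_i)/\rho .
\end{equation}
By reflection, the same statements hold for $\Gamma_i$ and $p_i'$, with a number $\xi_i'\ge0$. Define
\[
y_i=(\eta\omega_i-\xi_i,\ \eta\omega_i-\xi_i',\ 2\eta\omega_i\theta_i),\qquad r=\sum_i\nabla\Theta_i\,y_i,
\]
and put
\[
Y=\max_i\|y_i\|,\qquad T=\max_i\|\Theta_i\|\le C\delta,\qquad\xi=\max_i\max\{\xi_i,\xi_i'\}.
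\]
By \eqref{gap}, the $i$th summand in \eqref{grad} equals
\[
\nabla\Theta_i\,y_i+\eta(p_i+p_i'+\|\theta_i\|^2)\nabla\omega_i+O(\xi(\xi+b)/\rho).
\]
The middle term is $O(YT+\xi(\xi+b)/\rho)$. This follows from \eqref{active} and the identity
\[
\eta\omega_i(p_i+p_i'+\|\theta_i\|^2)=y_i^T(p_i,p_i',\theta_i/2)+\xi_ip_i+\xi_i'p_i' .
\]
Each coordinate of $z$ occurs in at most two blocks. Hence
\begin{equation}\label{r0}
\|r-ae_1\|_\infty\le C\big(\delta+YT+\xi(\xi+b)/\rho\big).
\end{equation}

\medskip\noindent\emph{Step 2: the cone multipliers.}
We claim that
\begin{equation}\label{xi}
(\xi+b)^2/\rho\le C(YT+b^2/\rho).
\end{equation}
Fix a large constant $R_0$. The claim is clear if $\xi\le R_0b$. Otherwise, \eqref{active} at an index attaining $\xi$ gives $\xi/\rho\le2T$. This proves the claim if $\xi\le R_0Y$.

It remains to treat $\xi>R_0\max\{b,Y\}$. All $\xi_i$ and $\xi_i'$ are within $Y$ of $\eta\omega_i$. So $\eta\ge\frac32(\xi-Y)\ge\xi$, and then $\xi_i,\xi_i'\ge\xi/4$ for every $i$. By \eqref{active}, $p_i,p_i'\le-\xi/(8\rho)$ for every $i$. Since $\eta=(\bar\eta+\rho G^TH)_+>b$, some block has $G_i^TH_i>0$. For this block, \eqref{gap} gives $\|\theta_i\|^2>\xi/(4\rho)$. Thus
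\[
\xi^2/\rho\le4\eta\|\theta_i\|^2\le6YT,
\]
which proves \eqref{xi}. Now \eqref{r0} becomes
\begin{equation}\label{r}
\|r-ae_1\|_\infty\le C(\delta+YT).
\end{equation}

\medskip\noindent\emph{Step 3: the last block carries a large multiplier.}
For this step, regard $t_{J+1}$ as a variable. By \eqref{chain}, $(t_1,\Theta_1,\dots,\Theta_J)$ are local coordinates for $(z,t_{J+1})$. Put $\gamma_i=\partial_tS_i(t_i,\Theta_i)$, so that $|\gamma_i|\le C\delta\le\frac12$. A variation of $t_i$ is multiplied by $\gamma_i$ when it passes to $t_{i+1}$. Summing geometric series and using Lemma \ref{l:block}, we find that
\[
\|\partial z/\partial t_1-e_1\|_1\le C\delta,
\]
and that each column of $\partial z/\partial\Theta_i$ has $\ell_1$-norm at most $C$.

Keep the vectors $y_i$ fixed. The gradient of $\sum_iy_i^T\Theta_i$ with respect to $(z,t_{J+1})$ has the form $(r,-\kappa)$ with $\kappa\in\R$. Its partial derivatives in the new coordinates are $0$ and $y_1,\dots,y_J$. By the chain rule,
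\begin{equation}\label{adj}
\kappa\,\gamma_1\cdots\gamma_J=r^T\frac{\partial z}{\partial t_1},\qquad
y_i=\Big(\frac{\partial z}{\partial\Theta_i}\Big)^Tr-\kappa\,\gamma_{i+1}\cdots\gamma_J\,\nabla_\Theta S_i .
\end{equation}
The second equation and \eqref{r} give $Y\le C(1+|\kappa|+\delta Y)$, and so $Y\le C(1+|\kappa|)$. The first then gives $\kappa\gamma_1\cdots\gamma_J=a+O(\delta+|\kappa|T)$. Hence
\begin{equation}\label{key}
a/2\le|\kappa|\big(|\gamma_1\cdots\gamma_J|+CT\big).
\end{equation}
In particular, $1\le C\delta|\kappa|$. It follows that $|\kappa|\ge1$, $Y\le C|\kappa|$ and $\|r\|_\infty\le C\delta|\kappa|$. Let $\bar v$ be the vector of block $J$. From \eqref{adj} and Lemma \ref{l:block} we obtain
\begin{equation}\label{y}
y_J=-\kappa\big((1,0,\bar v)+O(\delta)\big),\qquad y_i=O(\delta|\kappa|)\quad(i<J).
\end{equation}

\medskip\noindent\emph{Step 4: the residuals are small.}
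Since $\|\bar v\|\ge1$, the $\theta$-components of \eqref{y} show that $\eta>0$. With $\vartheta=-\kappa/\eta$, they read
\[
\theta_J=\vartheta(\bar v+O(\delta)),\qquad\theta_i=O(\delta|\vartheta|)\quad(i<J).
\]
So $0<|\vartheta|\le2T\le C\delta$, and $Y\le C|\kappa|\le C\delta\eta$. Hence all $\xi_i$ and $\xi_i'$ lie in $[\eta/4,\eta]$. By \eqref{xi},
\begin{equation}\label{eta}
(\eta+b)^2/\rho\le C(|\kappa|T+b^2/\rho)\le C\delta|\kappa| .
\end{equation}
Now \eqref{active} gives $|p_i|,|p_i'|\le C(\eta+b)/\rho\le C\delta|\vartheta|$ for all $i$. Therefore $T\le C|\vartheta|$ and $\Theta_J=\vartheta((0,0,\bar v)+O(\delta))$. Recall that $t_{J+1}=0$. By \eqref{chain} and Lemma \ref{l:block},
\[
0=S_J(t_J,\Theta_J)=S_J(t_J,0)+\vartheta\big(\|\bar v\|^2+O(\delta)\big).
\]
We conclude that
\begin{equation}\label{T}
T\le C|t_J|^{d_J}.
\end{equation}

\medskip\noindent\emph{Step 5: propagation along the chain.}
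Put $D_0=1$ and $D_i=d_1\cdots d_i$. Fix a large constant $R$ and let
\[
\chi=\max\{R|t_1|,\ (R^2T)^{1/D}\}.
\]
For small $\delta$ we have $0<\chi\le1$. We claim that $|t_i|\le\chi^{D_{i-1}}/R$ for all $i\le J$. This holds for $i=1$. If it holds for $i$, then \eqref{Sest} and $d_i\ge4$ give
\[
|t_{i+1}|\le2\chi^{D_i}/R^4+C\chi^D/R^2\le\chi^{D_i}/R .
\]
Now \eqref{T} yields $T\le C\chi^D/R^4<\chi^D/R^2$. So the maximum defining $\chi$ is attained by its first term: $\chi=R|t_1|$. By \eqref{Sest} again,
\[
|\gamma_i|\le C\big(\chi^{D_i-D_{i-1}}/R^3+\chi^D/R^2\big)\le\chi^{D_i-D_{i-1}} .
\]
Thus $|\gamma_1\cdots\gamma_J|\le\chi^{D-1}$, $T\le\chi^D$ and $|\kappa|=\eta|\vartheta|\le2\eta\chi^D$. Substituting into \eqref{key} and \eqref{eta} gives
\[
1\le C\eta\chi^{2D-1},\qquad\eta^2\le C(\rho\,\eta\,\chi^{2D}+b^2).
\]
The second inequality implies $\eta\le C(\rho\chi^{2D}+b)$. Hence
\[
1\le C\big(\rho\,\chi^{4D-1}+b\,\chi^{2D-1}\big).
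\]
One of the two terms in parentheses is at least $1/(2C)$. Since $b\le\rho^{1/3}$ and $3(2D-1)\ge4D-1$, either case gives
\[
R|t_1|=\chi\ge(2C)^{-1}\rho^{-1/(4D-1)} .
\]
This proves the bound on $\|z\|$.

Finally, $\|\zeta^i\|\le C(|t_i|+T)\le C\chi^{D_{i-1}}$ and $\chi\le R\delta\le\frac12$. Summing over $i$ gives $\|z\|^2\le Ct_1^2$. So $|f(z)-f(0)|=|\frac12\|z\|^2-at_1|\ge a|t_1|/2$ for small $\delta$, which proves the second bound.
\end{proof}

Theorem \ref{t:up} provides the matching upper bound. It allows cones of any dimension and needs no constraint qualification.

\begin{thm}\label{t:up}
Let $z^*$ be an algebraically isolated feasible point of an affine SOCMPCC. For every run there is a constant $C$ such that, for all $k$ with $z^k$ sufficiently close to $z^*$,
\[
\|z^k-z^*\|+|f(z^k)-f(z^*)|\le C\rho_k^{-1/(4D-1)} .
\]
\end{thm}
\begin{proof}
We first cover $\Omega_i$ by finitely many irreducible complex varieties of degree at most $d_i$ on which $x\circ y=0$. For $m_i\le2$, linear subspaces suffice. For $m_i\ge3$, take $\CC^{m_i}\times\{0\}$, $\{0\}\times\CC^{m_i}$ and
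\[
\{(\alpha x,\beta\hat x)\mid\alpha,\beta\in\CC,\ x\in\CC^{m_i},\ x^T\hat x=0\}.
\]
The last set is the cone over the Segre embedding of $\mathbb P^1\times Q$, where $Q$ is a smooth quadric of dimension $m_i-2$. Its degree is $\binom{m_i-1}{1}\cdot2=d_i$.

Let $z$ be near $z^*$. Project $G(z)$ and $H(z)$ onto $\K$. This moves them by $O(P(z)^{1/2})$, and the inner product of the projections is $O(P(z)^{1/2})$. By Lemma \ref{l:sqrt}, there are $(x_i,y_i)\in\Omega_i$ at which the affine map
\[
A(z,x,y)=(h(z),\ G(z)-x,\ H(z)-y)
\]
has norm $O(P(z)^{1/4})$.

The point $(z,x,y)$ lies in one of finitely many products $X=\CC^n\times X_1\times\dots\times X_J$ of the above varieties. Each product is irreducible and has degree at most $D$. The products are closed, so for $z$ near $z^*$ this $X$ contains $(z^*,G(z^*),H(z^*))$. By Definition \ref{d:iso}, that point is an isolated zero of $A$ on $X$. Lemma \ref{l:deg} gives
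\[
\|z-z^*\|^{4D}\le CP(z).
\]
The function $P$ is semialgebraic and $C^1$, so Lemma \ref{l:BL} gives $\|z-z^*\|^{4D-1}\le C\|\nabla P(z)\|$. By Step 1 of the algorithm and \eqref{close}, $\|\nabla P(z^k)\|\le C/\rho_k$. This bounds $\|z^k-z^*\|$. The bound on the objective follows because $f$ is locally Lipschitz.
\end{proof}

Theorem \ref{t:run} combines the two bounds and counts outer iterations. Runs of the kind it describes exist for all parameter values, by Lemma \ref{l:inst}(iv).

\begin{thm}\label{t:run}
Let $\{z^k\}$ be any run on \eqref{hard} that converges to the solution $0$, and let $\delta,c$ be as in Theorem \ref{t:low}.
\begin{itemize}
\item[\rm(i)] We have $\rho_k\to\infty$. Both $\|z^k\|$ and $|f(z^k)-f(0)|$ are of exact order $\rho_k^{-1/(4D-1)}$.
\item[\rm(ii)] Let $k_0$ be the first index with $\epsilon_{k_0}\le\delta$, and let $\varepsilon>0$ satisfy
\[
(c/\varepsilon)^{4D-1}>\max\{\rho_0\tau^{k_0},\ \tau b^3/\delta\}.
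\]
If $\|z^k\|\le\varepsilon$ for all $k\ge k_\varepsilon$, then
\[
\rho_{k_\varepsilon}\ge(c/\varepsilon)^{4D-1}
\qquad\text{and}\qquad
k_\varepsilon\ge\frac{(4D-1)\ln(c/\varepsilon)-\ln\rho_0}{\ln\tau}.
\]
\end{itemize}
In particular, let all $m_i=3$, and keep $\tau,\rho_0,b$ and $\{\epsilon_k\}$ fixed as $J$ grows. Then $\varepsilon=c/2$ is an absolute constant, and for large $J$ it requires $k_\varepsilon=\Omega(4^J)$ and $\rho_{k_\varepsilon}\ge2^{4^{J+1}-1}$.
\end{thm}
\begin{proof}
By Lemmas \ref{l:source} and \ref{l:inst}(iii), $\rho_k\to\infty$. So Theorems \ref{t:low} and \ref{t:up} both apply for large $k$, which proves (i).

For (ii), put $\rho^*=(c/\varepsilon)^{4D-1}$. Let $k_1$ be the first index $k\ge k_0$ with $\rho_k\ge b^3/\delta$. Then $\rho_{k_1}\le\max\{\rho_0\tau^{k_0},\tau b^3/\delta\}<\rho^*$. Let $k_2\ge k_1$ be the last index with $\rho_{k_2}<\rho^*$. Theorem \ref{t:low} gives $\|z^{k_2}\|>\varepsilon$. Hence $k_\varepsilon>k_2$, and $\rho^*\le\rho_{k_\varepsilon}\le\rho_0\tau^{k_\varepsilon}$. The final statement is the case $D=4^J$.
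\end{proof}

\section{Illustrative examples}

This section makes the two phenomena explicit. All figures come from the formulas above; no numerical experiments are reported.

\begin{ex}\label{e:tri}
Let $J=2$, with cones of any dimensions, and consider \eqref{LCP} without $x$ and $g$, with
\[
M=\begin{pmatrix}I&\gamma\,e_1e_1^T\\0&I\end{pmatrix},\qquad\gamma\ge0 .
\]
For every $q=(q_1,q_2)$ there is exactly one feasible point, namely
\[
y_2=\Pi_{\K_2}(-q_2),\qquad y_1=\Pi_{\K_1}\big(-q_1-\gamma(e_1^Ty_2)e_1\big).
\]
The symmetric part of $M$ has the eigenvalues $1\pm\gamma/2$, and its other eigenvalues equal $1$. For $\gamma\le2$, all limit points of all runs are feasible by Theorem \ref{t:feas}. For every $\gamma>2$, Theorem \ref{t:trap} applies with $q_0=(e_1,-e_1)$. Multiplying $H_2$ by a constant larger than $\gamma^2/4$ leaves the feasible set unchanged and makes the matrix monotone. The failure therefore depends only on how the blocks are weighted in the infeasibility measure.
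\end{ex}

\begin{ex}
For $m=3$ we have $u=1-t^2$, $v=t^2$ and $w=t$. The block \eqref{block} is
\[
G^{(3)}(\zeta,s)=\frac12\begin{pmatrix}1+s\\1-s-2\zeta_2\\2\zeta_1\end{pmatrix},\qquad
H^{(3)}(\zeta,s)=\frac12\begin{pmatrix}1+s+\zeta_1\\-1+s-\zeta_1+2\zeta_2+2\zeta_3\\-2\zeta_1-2\zeta_2\end{pmatrix}.
\]
So the exponential bound of Theorem \ref{t:run} holds for problems with $3J$ variables whose constraint coefficients lie in $\{0,\pm\frac12,\pm1\}$.
\end{ex}

Table \ref{tab} lists the exponent for several cone structures. Its last column is the growth of the iteration bound in Theorem \ref{t:run}(ii) when $\varepsilon$ is divided by ten, for the value $\tau=3$ used in the small examples of \cite{L}. The last three rows have the same number of variables.

\begin{table}[ht]
\centering
\caption{Exponents for the instances \eqref{hard}}\label{tab}
\begin{tabular}{lccc}
\toprule
Cones & Variables & $4D-1$ & Iterations per digit\\
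\midrule
one of dimension $3$ & $3$ & $15$ & $\approx31$\\
five of dimension $3$ & $15$ & $4095$ & $\approx8.6\times10^3$\\
one of dimension $60$ & $60$ & $471$ & $\approx987$\\
six of dimension $10$ & $60$ & $4\cdot18^6-1$ & $\approx2.9\times10^8$\\
twenty of dimension $3$ & $60$ & $4^{21}-1$ & $\approx9.2\times10^{12}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We have found two limits to the guarantees of the ALM of \cite{L}. For the constraints in \eqref{LCP}, monotonicity is exactly the condition on the matrix that ensures feasible limits on all feasible problems. At a feasible limit, affine constraints, a strongly convex objective, strict complementarity and SOCMPCC-weak-Robinson's CQ together do not give a polynomial bound on the number of outer iterations needed to settle near the solution.

At algebraically isolated points of affine problems with all $m_i\ge3$, the worst-case error is exactly of order $\rho_k^{-1/(4D-1)}$, where $D=\prod_i2(m_i-1)$. The lower bound applies to every class of problems that contains \eqref{hard}. We claim no upper bound at points that are not algebraically isolated.

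\begin{thebibliography}{99}\small
\bibitem{AG} F. Alizadeh and D. Goldfarb, Second-order cone programming, \emph{Math. Program.} 95 (2003), 3--51.
\bibitem{ASS} R. Andreani, L. D. Secchin and P. J. S. Silva, Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, \emph{SIAM J. Optim.} 28 (2018), 2574--2600.
\bibitem{BMN} S. Basu and A. Mohammad-Nezhad, Improved effective \L ojasiewicz inequality and applications, arXiv:2211.10034.
\bibitem{BM} E. G. Birgin and J. M. Mart\'inez, Complexity and performance of an augmented Lagrangian algorithm, \emph{Optim. Methods Softw.} 35 (2020), 885--920.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BL} J. Bochnak and S. \L ojasiewicz, A converse of the Kuiper--Kuo theorem, in \emph{Proceedings of Liverpool Singularities Symposium I}, Lecture Notes in Math. 192, Springer, 1971.
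\bibitem{Chen} J.-S. Chen, Two classes of merit functions for the second-order cone complementarity problem, \emph{Math. Methods Oper. Res.} 64 (2006), 495--519.
\bibitem{Chi} E. M. Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.
\bibitem{CPV} R. W. Cottle, J.-S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, \emph{Linear Algebra Appl.} 114/115 (1989), 231--249.
\bibitem{DLW} D. Drusvyatskiy, G. Li and H. Wolkowicz, A note on alternating projections for ill-posed semidefinite feasibility problems, \emph{Math. Program.} 162 (2017), 537--548.
\bibitem{FS} F. Facchinei and J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, \emph{SIAM J. Optim.} 7 (1997), 225--247.
\bibitem{HPD} W. Hou, Y. Peng and C. Ding, An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications, arXiv:2611.14885.
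\bibitem{ISU} A. F. Izmailov, M. V. Solodov and E. I. Uskov, Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, \emph{SIAM J. Optim.} 22 (2012), 1579--1606.
\bibitem{JKS} S. Ji, J. Koll\'ar and B. Shiffman, A global \L ojasiewicz inequality for algebraic varieties, \emph{Trans. Amer. Math. Soc.} 329 (1992), 813--818.
\bibitem{Kol} J. Koll\'ar, An effective \L ojasiewicz inequality for real polynomials, \emph{Period. Math. Hungar.} 38 (1999), 213--221.
\bibitem{L} Y.-C. Liang, C.-Y. Zhu, S.-J. Zhang, G.-H. Lin and X. Zhu, Augmented Lagrangian method for mathematical programs with second-order cone complementarity constraints, arXiv:2606.16820.
\bibitem{LS} Z.-Q. Luo and J. F. Sturm, Error analysis, in \emph{Handbook of Semidefinite Programming}, Kluwer, 2000.
\bibitem{LT} Z.-Q. Luo and P. Tseng, A new class of merit functions for the nonlinear complementarity problem, in \emph{Complementarity and Variational Problems: State of the Art}, SIAM, 1997.
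\bibitem{SCKG} D. O. Santos, C. M. Costa, E. H. M. Krulikovski and M. Geremia, Augmented Lagrangian methods for nonlinear semidefinite programming with complementarity constraints, arXiv:2606.08424.
\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000), 1228--1248.
\bibitem{YZ} J. J. Ye and J. Zhou, First-order optimality conditions for mathematical programs with second-order cone complementarity constraints, \emph{SIAM J. Optim.} 26 (2016), 2820--2846.
\bibitem{YZ2} J. J. Ye and J. Zhou, Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems, arXiv:1706.04723.
\end{thebibliography}

\end{document}
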